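# A subgradient inequality for quasiconvex functions, and the existence of Q-subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a lower semicontinuous quasiconvex function $f$ on $\mathbb R^n$ satisfies an inequality of Fenchel-Moreau type at almost every point $x$ where it has a nonzero gradient. Namely, for some vector $u$ depending on $x$,

$$\langle\nabla f(x),y-x\rangle\le(1+\langle u,y-x\rangle)\,(f(y)-f(x))+o(f(y)-f(x)),$$

uniformly for $y$ in bounded sets. The remainder depends on the values of $f$ alone, so $y$ need not be close to $x$. When the sublevel sets are bounded, we deduce that, at almost every such point, the Q-subdifferential of Martínez-Legaz and Sach is nonempty exactly when the gradient is constant inside the face of the sublevel set exposed by $\nabla f(x)$. For strictly quasiconvex functions this condition is automatic. We also show that a Banach space has the Radon-Nikodým property if, and only if, every Lipschitz quasiconvex function on it with bounded sublevel sets has a Q-subgradient at some point other than a minimizer.

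**Key words.** Quasiconvex function, subdifferential, linear-fractional support, face of a convex set, Radon-Nikodým property

**AMS subject classification.** 26B25, 49J52, 46B22, 52A20

## 1 Introduction

The gradient of a convex function is computed locally, yet it bounds the function on the whole space. Quasiconvex analysis has long looked for a counterpart of this fact. The Greenberg-Pierskalla subdifferential [9] and the normal cone to sublevel sets carry global information, and De Pascale and Pegon [8] have recently obtained a Rockafellar theorem for the latter. Being cones, however, they say nothing about the rate at which the function grows. The lower subdifferential of Plastria [13] records this rate on one side of the level surface only.

The closest analogue of the Fenchel-Moreau subdifferential is the Q-subdifferential of Martínez-Legaz and Sach [11]. It replaces affine supports by nondecreasing differentiable functions of a linear form. Daniilidis, Hadjisavvas and Martínez-Legaz [7] pointed out its weakness: it was known to be densely nonempty only under strong hypotheses. They proposed the larger subdifferential $\partial^q$, obtained by intersecting a local subdifferential with the normal cone, and proved that it contains the derivatives of differentiable quasiaffine supports [7, Proposition 16]. This raises the converse question. Does an element of $\partial^qf(x)$ come from a support of $f$, and when do Q-subgradients exist?

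Our main result, Theorem 10, answers this question for every lower semicontinuous quasiconvex function on $\mathbb R^n$, at almost every point where the gradient exists and is nonzero. At such a point the inequality of the abstract holds. Consequently $f$ is supported, on each compact subset of the half-space where the denominator is positive, by a nondecreasing $C^1$ function of the linear-fractional form

$$y\mapsto\frac{\langle\nabla f(x),y-x\rangle}{1+\langle u,y-x\rangle}.$$

The denominator cannot be omitted, even for Lipschitz functions in the plane. It describes the rotation of the flat faces of the level surfaces. For functions with bounded sublevel sets, this rotation is, up to a null set, the only obstruction to a nonzero gradient being a Q-subgradient. The theorem makes no assertion where the gradient vanishes. There a Q-subgradient exists only at global minimizers.

The closest earlier result is the theorem of Crouzeix [5] that real-valued quasiconvex functions on $\mathbb R^n$ are differentiable almost everywhere (see Rabier [14] for infinite-dimensional versions). Its remainder $o(\|y-x\|)$ is too large for our purpose when $y$ moves along a neighboring level surface. Curvature cannot make up for this, since a strictly convex surface may have zero curvature almost everywhere [18]. For convex bodies perturbed in a uniformly differentiable way, variational formulas relating radial and support functions go back to Aleksandrov (see [10]). Here the velocity of the level surfaces is only measurable, and no uniformity is available. Our tool is a measure estimate for contractions towards finitely many points. It is a discrete form of McCann's displacement interpolation [12], and Caravenna and Daneri [4] used such contractions to study the faces of a single convex function.

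In infinite dimensions a second obstruction appears. Bourgain [1] proved that the Bishop-Phelps property for operators characterizes the Radon-Nikodým property. Theorem 16 shows that the existence of Q-subgradients away from minimizers, for all Lipschitz quasiconvex functions with bounded sublevel sets, characterizes it as well. One direction follows quickly from Stegall's variational principle [17]. The other rests on a renorming.

Section 2 fixes the notation. Section 3 introduces the subdifferential associated with our inequality and contains all the proofs.

## 2 Notation and preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $B_r(x)$ is the closed ball of center $x$ and radius $r$. We identify $\mathbb R^n$ with its dual. We write $|A|$ for the Lebesgue outer measure of $A\subseteq\mathbb R^n$, and $\operatorname{ri}A$ for the relative interior of a convex set.

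Functions $f:X\to\mathbb R\cup\{+\infty\}$ are proper, and lsc means lower semicontinuous. The function $f$ is *quasiconvex* if all the sets $S_t=\{x:f(x)\le t\}$ are convex. For $x\in\operatorname{dom}f$ put

$$N_f(x)=\{x^*:\langle x^*,y-x\rangle\le0\text{ whenever }f(y)\le f(x)\},$$

and define $N_f^<(x)$ in the same way with $f(y)<f(x)$. The Fenchel-Moreau and Fréchet subdifferentials are denoted by $\partial^{FM}$ and $\partial^F$. We use the subdifferential of [7] built on $\partial^F$:

$$\partial^qf(x)=\begin{cases}\partial^Ff(x)\cap N_f(x),&\text{if }N_f^<(x)\ne\{0\},\\ \emptyset,&\text{otherwise.}\end{cases}$$

Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and differentiable, with $\varphi(0)=0$ and $\varphi'(0)=1$.

**Definition 1** ([11]) *The Q-subdifferential $\partial^Qf(x)$ at $x\in\operatorname{dom}f$ consists of those $x^*\in X^*$ for which some admissible $\varphi$ satisfies*

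$$f(y)\ge f(x)+\varphi(\langle x^*,y-x\rangle)\quad\text{for all }y\in X.\tag{1}$$

In particular, $0\in\partial^Qf(x)$ exactly when $x$ is a global minimizer.

A *slice* of a nonempty bounded set $K$ is a set

$$S(p,\alpha)=\{y\in K:\langle p,y\rangle>\sup\nolimits_Kp-\alpha\},\qquad p\in X^*,\ \alpha>0.$$

If $X$ fails the Radon-Nikodým property (RNP), then so does every closed hyperplane of $X$. A space without the RNP contains a nonempty separable closed bounded convex set whose slices have diameters bounded away from zero. For these facts see [3]. We shall also need the following principle.

**Theorem 2** ([17]) *Suppose that $X$ has the RNP, and let $g$ be real-valued, lsc and bounded below on a closed ball of $X$. Then there are $p\in X^*$ of arbitrarily small norm such that $g-p$ attains its minimum on that ball.*

## 3 The linear-fractional subdifferential $\partial^L$

We first define $\partial^L$ and compare it with the subdifferentials above. Subsection 3.1 contains the measure-theoretic argument, Subsection 3.2 the main theorem, and Subsection 3.3 the results in Banach spaces.

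**Definition 3** *Let $x\in\operatorname{dom}f$. We write $x^*\in\partial^Lf(x)$ if there is $u^*\in X^*$ with the following property. For every bounded set $B$ and every $\varepsilon>0$ there is $\delta_0>0$ such that, for $y\in B$ and $|\delta|<\delta_0$,*

$$f(y)\le f(x)+\delta\ \Longrightarrow\ \langle x^*,y-x\rangle\le\delta\,(1+\langle u^*,y-x\rangle)+\varepsilon|\delta|.\tag{2}$$

*We call $u^*$ a tilt for $x^*$.*

Taking $\delta=f(y)-f(x)$ gives the inequality of the abstract.

**Proposition 4** *For every lsc function $f$,*

$$\partial^{FM}f\subseteq\partial^Qf\subseteq\partial^Lf\subseteq\partial^qf,$$

*with equalities if $f$ is convex. Every Q-subgradient has $0$ as a tilt.*

**Proof** For the first inclusion take $\varphi(s)=s$.

If $\varphi$ is admissible, then $\varphi(s)>0$ for $s>0$, and $\varphi(\delta+\varepsilon|\delta|)>\delta$ for small $\delta\neq0$. Since $\varphi$ is nondecreasing, (1) implies (2) with $u^*=0$.

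Let $x^*\in\partial^Lf(x)$. The case $\delta=0$ of (2) gives $x^*\in N_f(x)$. Suppose that $x^*\notin\partial^Ff(x)$. Then there are $c>0$ and $y_k\to x$, $y_k\ne x$, with

$$\delta_k:=f(y_k)-f(x)\le\langle x^*,y_k-x\rangle-c\|y_k-x\|.$$

Lower semicontinuity gives $\delta_k\to0$. By (2), $\langle x^*,y_k-x\rangle\le(1+o(1))\delta_k$. Hence $\delta_k\ge(1+o(1))\langle x^*,y_k-x\rangle$, a contradiction.

It remains to check that $N_f^<(x)\ne\{0\}$. This is clear if $x^*\ne0$. If $x^*=0$ and $f(y)<f(x)$, letting $\delta\nearrow0$ in (2) gives $\langle u^*,y-x\rangle\le-1$. So either $u^*$ is a nonzero element of $N_f^<(x)$, or there is no such $y$ and $N_f^<(x)=X^*$.

For convex $f$ the equalities follow from $\partial^Ff=\partial^{FM}f$. $\square$

The next proposition explains the name of $\partial^L$.

**Proposition 5** *Let $x^*\in\partial^Lf(x)$ have tilt $u^*$.*

*(i) Let $K$ be a bounded set on which $f$ is bounded below and $1+\langle u^*,\cdot-x\rangle$ has a positive lower bound. Then some admissible $\varphi$ of class $C^1$ satisfies*

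$$f(y)\ge f(x)+\varphi\left(\frac{\langle x^*,y-x\rangle}{1+\langle u^*,y-x\rangle}\right)\quad\text{for all }y\in K.$$

*(ii) If $u^*=0$, and $f$ is bounded below and has bounded sublevel sets, then $x^*\in\partial^Qf(x)$.*

**Proof** Denote the fraction by $L(y)$, and in case (ii) put $K=X$. In both cases, for every $\varepsilon\in\,]0,1/2[$ and all small $\delta$,

$$y\in K,\ f(y)\le f(x)+\delta\ \Longrightarrow\ L(y)\le\delta+\varepsilon|\delta|.$$

The function $m(s)=\inf\{f(y)-f(x):y\in K,\ L(y)\ge s\}$ is nondecreasing and bounded below. For small $s\ne0$, the number $\delta=s-2\varepsilon|s|$ satisfies $\delta+\varepsilon|\delta|<s$, so $m(s)\ge\delta$. By monotonicity, also $m(0)\ge0$.

It follows that $(s-m(s))^+/|s|$ is bounded and tends to $0$ with $s$. Hence there is a continuous nondecreasing function $\omega$ on $[0,+\infty[$, with $\omega(0)=0$, such that $m(s)\ge s-|s|\omega(|s|)$ for all $s$. Define $\varphi$ by $\varphi(0)=0$ and

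$$\varphi'(s)=1+2\omega(-2s)\quad(s\le0),\qquad\varphi'(s)=(1-2\omega(2s))^+\quad(s\ge0).$$

Since $\int_0^r2\omega(2s)\,ds\ge r\omega(r)$, we have $\varphi(s)\le s-|s|\omega(|s|)\le m(s)$ up to the first zero of $\varphi'$. Beyond that zero, if there is one, $\varphi$ is constant. Thus $\varphi\le m$ everywhere. $\square$

### 3.1 One-parameter families of convex functions

In this subsection $g:\mathbb R^n\to\mathbb R$ is convex and $D$ is its set of points of differentiability. This is a Borel set of full measure on which $\nabla g$ is continuous [15, Theorem 25.5]. For $x\in D$ put

$$\ell_x(y)=g(x)+\langle\nabla g(x),y-x\rangle,\qquad E_x=\{y:g(y)=\ell_x(y)\}.$$

The set $E_x$ is closed and convex, and $\ell_y=\ell_x$ for $y\in E_x\cap D$. Moreover $\operatorname{ri}E_x\subseteq D$. Indeed, an affine minorant of $g$ that touches $g$ at a point of $\operatorname{ri}E_x$ touches it on all of $E_x$, hence at $x$, and so equals $\ell_x$.

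**Lemma 6** *Let $y_1,\dots,y_k\in\mathbb R^n$, $c_1,\dots,c_k\in\mathbb R$ and $0<\lambda<1$. For $x\in D$ let $j(x)$ be the least index maximizing $\ell_x(y_j)-c_j$, and put*

$$T(x)=(1-\lambda)x+\lambda y_{j(x)}.$$

*Then $|T(A)|=(1-\lambda)^n|A|$ for every measurable $A\subseteq D$.*

**Proof** The map $T$ is a homothety of ratio $1-\lambda$ on each of finitely many Borel sets that partition $D$. It therefore suffices to prove that $T$ is injective.

Let $T(x)=T(x')$, and put $p=\nabla g(x)$, $p'=\nabla g(x')$. Then

$$(1-\lambda)\langle p-p',x-x'\rangle+\lambda\langle p-p',y_{j(x)}-y_{j(x')}\rangle=0.$$

Adding the inequalities that define $j(x)$ and $j(x')$ shows that the second scalar product is nonnegative. The first equals $(g-\ell_x)(x')+(g-\ell_{x'})(x)$, a sum of two nonnegative terms. Hence $x'\in E_x$. It follows that $\ell_x=\ell_{x'}$, then that $j(x)=j(x')$, and finally that $x=x'$. $\square$

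The following lemma is a consequence of the disintegration theorem of [4]. We include a direct proof.

**Lemma 7** *If $|Z|=0$, then $E_x\setminus Z$ is dense in $E_x$ for almost every $x\in D$.*

**Proof** Fix $z\in\mathbb R^n$ and $\rho,r>0$. Let $A$ be the set of $x\in D\cap B_r(0)$ such that

$$E_x\cap B_\rho(z)\ne\emptyset,\qquad E_x\cap B_{2\rho}(z)\subseteq Z.$$

The sets $A$ with rational parameters cover the exceptional set, so it suffices to show that $|A|=0$.

Choose $\lambda\in\,]0,1[$ such that $(1-\lambda)B_r(0)+\lambda B_\rho(z)\subseteq B_{2\rho}(z)$. Let $(y_j)$ be dense in $B_\rho(z)$, and let $T_k$ be the map of Lemma 6 for $y_1,\dots,y_k$ and $c_j=g(y_j)$.

For $x\in A$, the selected point minimizes $g-\ell_x$ over $\{y_1,\dots,y_k\}$. As $k\to\infty$, its cluster points therefore lie in $E_x\cap B_\rho(z)$. Thus the bounded sequence $(T_k(x))$ has all its cluster points in $E_x\cap B_{2\rho}(z)\subseteq Z$.

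If $U\supseteq Z$ is open, we obtain $A\subseteq\liminf_kT_k^{-1}(U)$. Lemma 6 and Fatou's lemma give $|A|\le(1-\lambda)^{-n}|U|$, and $|U|$ can be made arbitrarily small. $\square$

Now let $g_\delta:\mathbb R^n\to\mathbb R$ be convex functions, defined for $\delta$ in a neighborhood of $0$, with $g_0=g$. We assume that

$$v(x):=\lim_{\delta\to0}\frac{g_\delta(x)-g(x)}{\delta}\quad\text{exists in }\mathbb R\text{ for almost every }x.\tag{H}$$

Then $g_\delta\to g$ uniformly on bounded sets [15, Theorem 10.8]. Call $x$ *stable* if $x\in D$, $v(x)$ exists, and

$$\liminf_{\delta\to0,\ y\to x}\ \frac{g_\delta(y)-\ell_x(y)-\delta v(x)}{|\delta|}\ge0.\tag{3}$$

No relation between $|\delta|$ and $\|y-x\|$ is imposed in (3). The next lemma is the central step of the paper.

**Lemma 8** *Under (H), almost every point is stable.*

**Proof** Suppose not. Then, for some $\varepsilon>0$, the set $A$ of points of $D$ at which $v$ exists and the lower limit in (3) is less than $-4\varepsilon$ has positive outer measure. This set is covered by the closed sets

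$$G=\{x:|g_\delta(x)-g(x)-\delta v_0|\le\varepsilon|\delta|\ \text{ for all }|\delta|<\delta_0\},$$

with $v_0$ and $\delta_0>0$ rational. Fix one of them with $|A\cap G|>0$, and put $\eta=2^{-n-1}$. By the density theorem there is an open ball $B$ with $|A\cap G\cap B|>(1-\eta)|B|$.

For $y\in B$ and $0<|\delta|<\delta_0$, put

$$c(y,\delta)=g_\delta(y)-\delta v_0+3\varepsilon|\delta|,\qquad W(y,\delta)=\{x\in D\cap G\cap B:\ell_x(y)>c(y,\delta)\}.$$

At points of $A\cap G$ we have $|v-v_0|\le\varepsilon$. Hence, by the definition of $A$, the sets $W(y,\delta)$ cover $A\cap G\cap B$. They are relatively open in $D\cap G\cap B$, so countably many of them have the same union. Therefore some finite union $W=\bigcup_{j\le k}W(y_j,\delta_j)$ satisfies $|W|>(1-\eta)|B|$.

Apply Lemma 6 with $c_j=c(y_j,\delta_j)$ and $\lambda=1/2$. Let $x\in W$, $j=j(x)$ and $m=T(x)=(x+y_j)/2\in B$. The maximum that defines $j(x)$ is positive, so $c_j<\ell_x(y_j)$. Using the convexity of $g_{\delta_j}$ and the fact that $x\in G$, we get

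$$\begin{aligned}g_{\delta_j}(m)-\delta_jv_0&\le\tfrac12\big(g(x)+\varepsilon|\delta_j|\big)+\tfrac12\big(c_j-3\varepsilon|\delta_j|\big)\\&<\ell_x(m)-\varepsilon|\delta_j|\ \le\ g(m)-\varepsilon|\delta_j|.\end{aligned}$$

Thus $m\notin G$. We have shown that $T(W)\subseteq B\setminus W$, whence

$$2^{-n}(1-\eta)|B|<|T(W)|<\eta|B|.$$

This contradicts the choice of $\eta$. $\square$

By Lemmas 7 and 8, almost every $x$ satisfies the hypothesis of the following proposition.

**Proposition 9** *Assume (H), and let $x\in D$ be such that the stable points of $E_x$ are dense in $E_x$. Then there is an affine function $a$ on $\mathbb R^n$ such that:*

*(i) $v$ exists and equals $a$ on $\operatorname{ri}E_x$;*

*(ii) $g_\delta(y)\ge\ell_x(y)+\delta a(y)-o(|\delta|)$ as $\delta\to0$, uniformly for $y$ in bounded sets.*

**Proof** (i) Since $g$ is affine on $E_x$, the restriction of $(g_\delta-g)/\delta$ to $E_x$ is convex for $\delta>0$ and concave for $\delta<0$. These quotients converge on a dense subset of $\operatorname{ri}E_x$. By [15, Theorem 10.8], both one-sided limits exist and are finite on $\operatorname{ri}E_x$. One is convex and the other is concave. They are continuous and agree on a dense set, so they coincide with an affine function. Let $a$ be any affine extension of it to $\mathbb R^n$.

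(ii) If the assertion fails, there are $c>0$, nonzero $\delta_k\to0$ and $y_k\to y$ such that

$$g_{\delta_k}(y_k)\le\ell_x(y_k)+\delta_ka(y_k)-c|\delta_k|.$$

Passing to the limit gives $y\in E_x$. Choose a stable point $m\in\operatorname{ri}E_x$, and write $m=(1-\lambda)z+\lambda y$ with $z\in\operatorname{ri}E_x$ and $0<\lambda<1$. By (i),

$$g_{\delta_k}(z)=\ell_x(z)+\delta_ka(z)+o(|\delta_k|).$$

The points $m_k=(1-\lambda)z+\lambda y_k$ tend to $m$, and convexity gives

$$g_{\delta_k}(m_k)\le\ell_x(m_k)+\delta_ka(m_k)-\lambda c|\delta_k|+o(|\delta_k|).$$

As $\ell_m=\ell_x$ and $a(m_k)\to v(m)$, this contradicts the stability of $m$. $\square$

### 3.2 The subgradient inequality in $\mathbb R^n$

Let $R(f)$ be the Borel set of points of $\operatorname{int}\operatorname{dom}f$ at which $f$ is Fréchet differentiable with nonzero gradient. If $f$ is quasiconvex and $x\in R(f)$, then $\nabla f(x)\in N_f(x)$. The face of $S_{f(x)}$ exposed by this vector is

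$$\Phi(x)=\{y\in S_{f(x)}:\langle\nabla f(x),y-x\rangle=0\}.$$

**Theorem 10** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and quasiconvex. For almost every $x\in R(f)$ there is $u\in\mathbb R^n$ such that the following hold.*

*(i) $\partial^Lf(x)=\partial^qf(x)=\{\nabla f(x)\}$, and $u$ is a tilt for $\nabla f(x)$.*

*(ii) At every $y\in\operatorname{ri}\Phi(x)$ we have $f(y)=f(x)$ and $1+\langle u,y-x\rangle>0$, and $f$ is differentiable with*

$$\nabla f(y)=\frac{\nabla f(x)}{1+\langle u,y-x\rangle}.$$

*(iii) Suppose that $f$ has bounded sublevel sets. Then $\partial^Qf(x)=\{\nabla f(x)\}$ if $\nabla f$ is constant on $\operatorname{ri}\Phi(x)$, and $\partial^Qf(x)=\emptyset$ otherwise.*

**Proof** *Step 1: passage to gauges.* If $x\in R(f)$, then $S_{t_0}$ has nonempty interior for some rational $t_0<f(x)$. By a countable decomposition and a translation, we may fix $t_0$ with $0\in\operatorname{int}S_{t_0}$ and consider only

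$$R_0=\{x\in R(f):f(x)>t_0\}.$$

For $t>t_0$ let $\gamma_t$ be the Minkowski functional of $S_t$. It is finite, convex and positively homogeneous, it is nonincreasing in $t$, and

$$f(y)\le t\iff\gamma_t(y)\le1.\tag{4}$$

For $x\in R_0$ write $t=f(x)$, $p=\nabla f(x)$ and $\kappa=\langle p,x\rangle$. Since $p$ is a nonzero normal to $S_t$ at $x$,

$$\kappa>0,\qquad\gamma_t\ge\langle p,\cdot\rangle/\kappa,\qquad\gamma_t(x)=1.\tag{5}$$

*Step 2: the exceptional set.* The function $(t,y)\mapsto\gamma_t(y)$ is monotone in $t$ and continuous in $y$, hence Borel. By the theorems of Lebesgue and Fubini, the family $g_\delta=\gamma_{t+\delta}$ satisfies (H) for all $t$ in a Borel set $J$ of full measure in $]t_0,+\infty[$. Call a pair $(t,x)$ *good* if $t\in J$ and $x$ satisfies the hypothesis of Proposition 9 for this family. For each $t\in J$, the pair $(t,x)$ is good for almost every $x$.

The set of good pairs is Lebesgue measurable. Indeed, by monotonicity and continuity, the limits in (H) and (3) may be taken along rational $\delta$ and $y$. So the pairs $(t,y)$ with $y$ stable form a Borel set. So do the triples $(t,x,y)$ with $\gamma_t$ differentiable at $x$ and $y\in E_x$. The density requirement says that each rational open ball meeting $E_x$ contains a stable point of $E_x$. This is a countable Boolean combination of projections of Borel sets, and such projections are Lebesgue measurable.

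Thus almost every pair is good. By homogeneity, goodness is unaffected when $x$ is multiplied by a positive number. Hence there is a Borel null set $Z\subseteq\,]t_0,+\infty[\,\times\,\mathbb S^{n-1}$ such that $(t,x)$ is good whenever $(t,x/\|x\|)\notin Z$.

For almost every unit vector $e$, the section $Z_e=\{t:(t,e)\in Z\}$ is null. By (5), the function $\xi(s)=f(se)$ has a positive derivative at each $s>0$ with $se\in R_0$. The set of these $s$ is therefore a countable union of sets on which $\xi$ has a Lipschitz inverse. Consequently $\xi(s)\notin Z_e$ for almost all such $s$. Integration in polar coordinates shows that $(f(x),x)$ is good for almost every $x\in R_0$. We fix such a point $x$.

*Step 3: proof of (i).* By (5), $\ell_x=\langle p,\cdot\rangle/\kappa$. Let $a$ be given by Proposition 9, and put $b=-\kappa a$. From (4) and Proposition 9(ii) we obtain

$$f(y)\le t+\delta\ \Longrightarrow\ \langle p,y-x\rangle\le\delta\,b(y)+o(|\delta|),\tag{6}$$

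uniformly on bounded sets. Take $y=(1+s)x$ and $\delta=f(y)-t=\kappa s+o(s)$, and let $s\to0$ from both sides. This gives $b(x)=1$. Hence $b(y)=1+\langle u,y-x\rangle$ for some $u$, and (6) is (2). Since $\partial^Ff(x)=\{p\}$, Proposition 4 yields (i).

*Step 4: proof of (ii).* The set $E_x$ is a convex cone, and $\Phi(x)=E_x\cap\{\ell_x=1\}$. The function $\ell_x$ is nonnegative on $E_x$ and positive at $x$, so it is positive on $\operatorname{ri}E_x$. Therefore the hyperplane $\{\ell_x=1\}$ meets $\operatorname{ri}E_x$, and $\operatorname{ri}\Phi(x)\subseteq\operatorname{ri}E_x$.

By Proposition 9(i) and monotonicity in $t$, we have $b\ge0$ on $\Phi(x)$. As $b(x)=1$, it follows that $b>0$ on $\operatorname{ri}\Phi(x)$.

Let $y\in\operatorname{ri}\Phi(x)$. Then $\gamma_t$ is differentiable at $y$, with gradient $p/\kappa$. The subgradients of $\gamma_{t+\delta}$ at $z$ tend to $p/\kappa$ as $(\delta,z)\to(0,y)$ [15, Theorem 24.5]. Together with Proposition 9(i), this gives

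$$\kappa\,(\gamma_{t+\delta}(z)-1)=\langle p,z-y\rangle-\delta\,b(y)+o(|\delta|+\|z-y\|).$$

We now use (4). Taking $z=y$ shows that $f(y)=t$. Taking

$$\delta=\frac{\langle p,z-y\rangle}{b(y)}\pm\varepsilon\|z-y\|$$

shows that $|f(z)-t-\langle p,z-y\rangle/b(y)|\le\varepsilon\|z-y\|$ for $z$ near $y$. This proves (ii).

*Step 5: proof of (iii).* The sublevel sets are now compact, and $f$ is bounded below. Suppose that $\nabla f$ is constant on $\operatorname{ri}\Phi(x)$. By (ii), $b$ is constant on $\Phi(x)$, hence equal to $1$ there.

We claim that $0$ is a tilt for $p$. If not, there are $\varepsilon>0$, nonzero $\delta_k\to0$ and $y_k\in S_{t+\delta_k}$ with

$$\langle p,y_k-x\rangle>\delta_k+\varepsilon|\delta_k|.$$

A subsequence of $(y_k)$ converges to a point of $\Phi(x)$. Along it $b(y_k)\to1$, which contradicts (6). Proposition 5(ii) now gives $p\in\partial^Qf(x)$.

Conversely, suppose that $\partial^Qf(x)\neq\emptyset$. Then $\partial^Qf(x)=\{p\}$. For $y\in\operatorname{ri}\Phi(x)$ we have $f(y)=f(x)$ and $\langle p,y-x\rangle=0$, so the support in (1) also touches $f$ at $y$. Hence $\nabla f(y)=p$. $\square$

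For a real-valued lsc quasiconvex function with bounded sublevel sets, this determines $\partial^Qf$ almost everywhere. Indeed, by [5], almost every point outside $R(f)$ has zero gradient. At such a point $\partial^Qf$ is $\{0\}$ if the point is a global minimizer, and is empty otherwise.

Among locally Lipschitz functions, our inequality characterizes quasiconvexity.

**Corollary 11** *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is quasiconvex if, and only if, $\partial^Lf(x)\ne\emptyset$ for almost every $x\in R(f)$.*

**Proof** Necessity is Theorem 10(i). Conversely, the condition, Proposition 4 and Rademacher's theorem give $\nabla f(x)\in N_f(x)$ almost everywhere.

Suppose that $f(z)>\max\{f(y_0),f(y_1)\}$ for some $z\in\,]y_0,y_1[$. After a small translation of the three points, we may assume that $\nabla f(x)\in N_f(x)$ at almost every point of $[y_0,y_1]$. By absolute continuity, one of these points $x\in\,]y_0,z[$ satisfies $f(x)>f(y_1)$ and $\langle\nabla f(x),y_1-x\rangle>0$. This is a contradiction. $\square$

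The next corollary applies in particular to strictly quasiconvex functions. It involves the usual dual function of quasiconvex analysis,

$$V(p,s)=\inf\{f(y):\langle p,y\rangle\ge s\}.$$

Up to signs, $V$ is the indirect utility of consumer theory, and the formula for its gradient is Roy's identity (see [6] for differentiable utilities). Almost everywhere differentiability of $V$ does not give the result, because the dual points in question may form a null set.

**Corollary 12** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and quasiconvex, with bounded sublevel sets. Suppose that $f$ is constant on no nondegenerate segment of its domain. Then for almost every $x\in R(f)$, with $p=\nabla f(x)$:*

*(i) $\partial^Qf(x)=\partial^qf(x)=\{p\}$;*

*(ii) $V$ is Fréchet differentiable at $(p,\langle p,x\rangle)$, with gradient $(-x,1)$.*

*If $f$ is also real-valued and locally Lipschitz, then $\operatorname{dom}\partial^Qf$ contains a subset of positive measure of every ball.*

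**Proof** By Theorem 10(ii), $\Phi(x)=\{x\}$. So (i) follows from Theorem 10(iii).

For (ii), let $(p',s)\to(p,\langle p,x\rangle)$ and put $\sigma=s-\langle p',x\rangle$. The point $x+\sigma p/\langle p',p\rangle$ is feasible for $V(p',s)$, whence $V(p',s)\le f(x)+\sigma+o(\sigma)$.

By compactness, the infimum defining $V(p',s)$ is attained at some $y'$. These points are bounded and their cluster points lie in $\Phi(x)$, so $y'\to x$. Thus

$$\langle p,y'-x\rangle\ge\sigma-\langle p'-p,y'-x\rangle=\sigma+o(\|p'-p\|).$$

By (1), $V(p',s)\ge f(x)+\sigma+o(|\sigma|+\|p'-p\|)$. This proves (ii).

Finally, if $f$ is locally Lipschitz and $R(f)$ is null in some ball, then $f$ is constant on that ball, which is excluded. $\square$

### 3.3 Q-subgradients and the Radon-Nikodým property

Let $N$ be an equivalent norm on $X$, and let $e^*\in X^*$. A sequence is *maximizing* for $p\in X^*$ if it lies in the unit ball of $N$ and $p$ tends along it to its supremum on that ball. We say that $e^*$ *splits* $p$ if there are two maximizing sequences for $p$ along which $e^*$ has different limits.

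Suppose that $|e^*|\le N/2$, and put $\theta(t)=t/(1+t)$. Set $f(0)=0$. For $x\ne0$, let $f(x)$ be the positive solution $t$ of

$$N(x)=t+\theta(t)\langle e^*,x\rangle.\tag{7}$$

**Proposition 13** *The function $f$ is well defined, Lipschitz and quasiconvex. It has bounded sublevel sets, and $0$ is its only minimizer. Moreover:*

*(i) $\partial^Lf(x)\ne\emptyset$ for every $x\in X$;*

*(ii) if $x\ne0$ and $e^*$ splits every $p\in\partial^{FM}N(x)$, then $\partial^Qf(x)=\emptyset$.*

**Proof** Put $\nu=N(x)$ and $\lambda=\langle e^*,x\rangle$. Equation (7) reads $t^2+(1+\lambda-\nu)t-\nu=0$, which has exactly one positive root when $\nu>0$. For $t\ge0$ it follows that

$$S_t=\{y:N(y)-\theta(t)\langle e^*,y\rangle\le t\}.$$

This is a convex subset of $\{N\le2t\}$. At the root we have $|\lambda|\le\nu/2\le t\le3\nu/2$, and therefore

$$1+\theta'(t)\lambda\ge1-\frac{t}{(1+t)^2}\ge\frac34.$$

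So the root has bounded partial derivatives on the convex set $\{\nu>0,\ |\lambda|\le\nu/2\}$, and it tends to $0$ with $\nu$. Hence $f$ is Lipschitz.

(i) We have $0\in\partial^{FM}f(0)$. Let $x\ne0$, $t=f(x)$ and $p\in\partial^{FM}N(x)$. For $y\in S_{t+\delta}$,

$$\langle p-\theta(t)e^*,y-x\rangle\le\delta+\big(\theta(t+\delta)-\theta(t)\big)\langle e^*,y\rangle=\delta\big(1+\theta'(t)\langle e^*,y\rangle\big)+O(\delta^2).$$

Division by $1+\theta'(t)\langle e^*,x\rangle$ gives (2).

(ii) Let $x^*\in\partial^Qf(x)$ and $t=f(x)>0$. Then $x^*$ is a nonzero normal to $S_t$ at $x$. The origin is a Slater point for the inequality defining $S_t$, so

$$x^*=\mu\,(p-\theta(t)e^*)\quad\text{with }\mu>0,\ p\in\partial^{FM}N(x).$$

In particular $\langle x^*,x\rangle=\mu t$.

Let $(y_k)$ be maximizing for $p$, with $\langle e^*,y_k\rangle\to\beta\in[-1/2,1/2]$. For $s>0$ the point $sy_k/(1-\theta(s)\langle e^*,y_k\rangle)$ belongs to $S_s$. Hence

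$$\sup_{S_s}x^*\ge h(s):=\mu s\,\frac{1-\theta(t)\beta}{1-\theta(s)\beta}.$$

We have $h(t)=\langle x^*,x\rangle$, and $0$ is a tilt for $x^*$ by Proposition 4. Thus $h(t+\delta)-h(t)\le\delta+o(\delta)$ for both signs of $\delta$, and so

$$1=h'(t)=\mu\left(1+\frac{t\theta'(t)\beta}{1-\theta(t)\beta}\right).$$

The right-hand side is strictly increasing in $\beta$. Only one value of $\beta$ is therefore possible, and $e^*$ does not split $p$. $\square$

**Example 14** On $\mathbb R^2$ take $N(x)=\max\{|x_1|,|x_2|\}$ and $\langle e^*,x\rangle=(x_1+x_2)/4$. The functional $e^*$ is nonconstant on each side of the unit ball. Hence $\partial^Qf(x)=\emptyset$ whenever $|x_1|\ne|x_2|$. In view of Proposition 5(ii), the tilt cannot be removed from Theorem 10.

In this example the vertices of the unit ball escape the argument. Without the RNP, one can find a norm for which no point escapes. The construction by nested slices below follows an idea of Bourgain [2] (see also [3, 16]). The additional ingredient is to record the branches of the construction in one prescribed coordinate.

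**Proposition 15** *Suppose that $X$ fails the RNP, and let $e^*\in X^*\setminus\{0\}$. Then $X$ has an equivalent norm for which $e^*$ splits every nonzero norm-attaining functional.*

**Proof** After rescaling $e^*$, choose $e$ with $\|e\|=\langle e^*,e\rangle=1$. The hyperplane $\ker e^*$ contains a separable closed bounded convex set $K\neq\emptyset$ all of whose slices have diameter greater than $7$. Let $d=\operatorname{diam}K$, and let $(z_k)_{k\ge1}$ be dense in $K$. For $0<\varepsilon<1$, call the points of $S(p,\varepsilon\alpha)$ *$\varepsilon$-deep* in the slice $S(p,\alpha)$.

*Step 1: two properties of slices.* Let $S=S(p,\alpha)$.

(a) *If $A\subseteq K$ and every slice of $K$ meets $A\cup(K\setminus S)$, then each $\varepsilon$-deep point $y$ of $S$ satisfies $\operatorname{dist}(y,\operatorname{co}A)\le\varepsilon d$.*

Indeed, $A$ is nonempty, and by the separation theorem $K$ is the closed convex hull of $A\cup(K\setminus S)$. The assertion is immediate if $S=K$. Otherwise $y$ is a limit of points $(1-\lambda_i)a_i+\lambda_ib_i$ with $a_i\in\operatorname{co}A$, $b_i\in K\setminus S$ and $\lambda_i\in[0,1]$. Applying $p$ gives $\limsup\lambda_i\le\varepsilon$, and (a) follows.

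(b) *For every $z$, the slice $S$ contains a slice disjoint from $B_3(z)$.*

Otherwise (a) applies with $A=K\cap B_3(z)$. The slice $S(p,\varepsilon\alpha)$ then has diameter at most $6+2\varepsilon d$, which is less than $7$ for small $\varepsilon$.

*Step 2: the norm.* Choose $\varepsilon_k>0$ with $\varepsilon_kd<2^{-k-3}$. We construct a finitely branching tree. Each node $\sigma$ of generation $k$ carries a slice $K_\sigma$ and an $\varepsilon_k$-deep point $a_\sigma$ of that slice. The root, of generation $0$, carries $K=S(0,1)$ and any point of $K$.

Given $\sigma$ of generation $k$, let $A$ consist of the $\varepsilon_{k+1}$-deep points of the slices that lie in $K_\sigma$ and miss $B_3(z_{k+1})$. By (b), every slice meets $A\cup(K\setminus K_\sigma)$. By (a), some convex combination of finitely many points of $A$ is at distance less than $2^{-k-3}$ from $a_\sigma$. These points, with their slices, are the children of $\sigma$.

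Assign to each node $\sigma$ of generation $k$ a nondegenerate compact interval $I_\sigma\subseteq[1,2]$ of length at most $2^{-k-3}$. Do this so that the intervals of the children of $\sigma$ are disjoint subsets of $I_\sigma$. Pick $\omega_\sigma\in I_\sigma$, and set

$$w_\sigma=a_\sigma+\omega_\sigma e,\qquad r_\sigma=1-2^{-k-1}.$$

Then $\langle e^*,w_\sigma\rangle=\omega_\sigma$, and

$$\operatorname{dist}\big(w_\sigma,\operatorname{co}\{w_\tau:\tau\text{ a child of }\sigma\}\big)<2^{-k-2}.\tag{8}$$

Let $C$ be the closed convex hull of all the balls $B_{r_\sigma}(\pm w_\sigma)$. It is bounded and symmetric, and it contains $B_{1/2}(0)$. So it is the unit ball of an equivalent norm.

*Step 3: splitting.* Let $p\ne0$ attain its supremum $M$ over $C$ at a point $x$, and suppose that $e^*$ does not split $p$. Define the *value* of a signed node $(\pm,\sigma)$ as $\pm\langle p,w_\sigma\rangle+r_\sigma\|p\|$. The supremum of these values is $M$.

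The radius increases by $2^{-k-2}$ from generation $k$ to generation $k+1$. By (8), every signed node therefore has a child of strictly greater value. Since each generation is finite, the generations tend to infinity along any sequence of signed nodes whose values tend to $M$.

Fix $b_i\in B_1(0)$ such that $\langle p,b_i\rangle\to\|p\|$ and $\langle e^*,b_i\rangle$ converges. If the values of $(\pm,\sigma_i)$ tend to $M$, then $\pm w_{\sigma_i}+r_{\sigma_i}b_i$ is a maximizing sequence for $p$. As $e^*$ does not split $p$, the numbers $\pm\omega_{\sigma_i}$ converge to a limit $\omega$ that is the same for all such sequences. Replacing $(p,x)$ by $(-p,-x)$ if necessary, we may assume that $\omega\in[1,2]$.

The intervals of generation $k$ are disjoint, compact and finite in number. Hence there are a node $\tau_k$ of that generation, with $\omega\in I_{\tau_k}$, and a number $\eta_k>0$ with the following property: every signed node of value greater than $M-\eta_k$ has sign $+$ and descends from $\tau_k$.

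Approximate $x$ by convex combinations of points of the balls defining $C$. Since $\langle p,x\rangle=M$, the total weight given to signed nodes of value at most $M-\eta_k$ tends to $0$. Thus $x$ lies in the closure of the convex set $K_{\tau_k}+I_{\tau_k}e+B_1(0)$, and

$$\operatorname{dist}(x-\omega e,K_{\tau_k})\le9/8\quad\text{for all }k\ge0.$$

The case $k=0$ provides $j\ge1$ with $\|x-\omega e-z_j\|<3/2$. The case $k=j$ then shows that $K_{\tau_j}$ meets $B_3(z_j)$, contrary to the construction. $\square$

**Theorem 16** *For a Banach space $X\ne\{0\}$ the following are equivalent:*

*(i) $X$ has the Radon-Nikodým property.*

*(ii) Whenever $f:X\to\mathbb R$ is lsc, quasiconvex and bounded below, with bounded sublevel sets, and $a\in\mathbb R$, the cone generated by $\bigcup_{f(x)>a}\partial^Qf(x)$ is norm dense in $X^*$.*

*(iii) Every Lipschitz quasiconvex function on $X$ with bounded sublevel sets has a Q-subgradient at some point that is not a global minimizer.*

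*If they fail, there is a function violating (iii) for which $\partial^Lf$, and hence $\partial^qf$, is nonempty at every point.*

**Proof** (i)$\Rightarrow$(ii). The assumptions on $f$ allow us to choose a $C^1$ bijection $\psi:\mathbb R\to\mathbb R$ with $\psi'>0$ and $\psi(f(y))\ge\|y\|^2$ for all $y$. By this growth condition and Theorem 2, applied on large balls, the set $P$ of those $p$ for which $\psi\circ f-p$ attains its minimum on $X$ is dense in $X^*$.

Let $p\in P$, let $x$ be a corresponding minimizer, and put $c=\psi'(f(x))$. Then (1) holds with

$$x^*=p/c,\qquad\varphi(s)=\psi^{-1}\big(\psi(f(x))+cs\big)-f(x).$$

Now fix $p_0\ne0$. Choose $x_1$ with $\langle p_0,x_1-y\rangle\ge1$ for all $y\in S_a$. For $\lambda>0$ take $p\in P$ with $\|p-\lambda p_0\|\le1$. If $\lambda$ is large, then for all $y\in S_a$,

$$\langle p,x_1-y\rangle\ge\lambda-\|x_1-y\|>\psi(f(x_1))-\psi(f(y)).$$

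So no point of $S_a$ minimizes $\psi\circ f-p$. Hence $p/\lambda$ belongs to the cone in (ii), and $\|p/\lambda-p_0\|\le1/\lambda$.

(ii)$\Rightarrow$(iii). A Lipschitz function with bounded sublevel sets is bounded below. Apply (ii) with $a>\inf f$.

(iii)$\Rightarrow$(i). Suppose that $X$ fails the RNP. Take $e^*\neq0$ and the norm $N$ of Proposition 15, and rescale $e^*$ so that $|e^*|\le N/2$. Define $f$ by (7). For $x\ne0$, every $p\in\partial^{FM}N(x)$ is nonzero and norm-attaining, so $e^*$ splits it. By Proposition 13, $\partial^Qf$ is empty away from the unique minimizer $0$, while $\partial^Lf$ is nowhere empty. Thus (iii) fails, and the last assertion follows from Proposition 4. $\square$
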